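# Duality Gaps and Minimal Representations for Cone Optimization: Short Proofs and a Counterexample

Claude

*Autonomous unpublished manuscript*

**Key words and phrases:** Cone Optimization, Duality Gap, Strict Complementarity, Minimal Face, Nice Cones, Self-Dual Cones.

**AMS subject classifications:** 90C46, 90C22, 90C25

### Abstract

Tunçel and Wolkowicz connected duality gaps with the loss of strict complementarity in the homogeneous problem. The main theorem on this connection in their 2008 report asserts that, for a self-dual cone, a one-dimensional loss produces data with a finite positive gap. We give a proof that uses one supporting hyperplane and one projection, and that computes the gap. It assumes that two specified faces are self-dual in their spans, as is always the case in semidefinite and second order cone programming. Some such assumption is unavoidable: we show that the 2008 statement is false for a self-dual cone in $\mathbb R^4$.

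The same idea handles losses of any dimension. If a cone and its dual are both nice, then homogeneous strict complementarity fails if and only if some data give a finite positive gap with every feasible point optimal. We also give a short proof, with no added assumption, of the report's strong duality theorem for minimal representations over nice cones.

### Contents

1. Introduction
2. Notation and Preliminary Results
3. Strong Duality from Minimality
4. Positive Gaps and Loss of Strict Complementarity
5. Conclusion

## 1 Introduction

We consider the dual pair of cone programs

$$v_P:=\sup_y\{\langle b,y\rangle : c-\mathcal A^*y\in K\},\tag{P}$$

$$v_D:=\inf_x\{\langle c,x\rangle : \mathcal Ax=b,\ x\in K^*\}.\tag{D}$$

Here $\mathcal A:\mathcal V\to\mathcal W$ is a surjective linear map of Euclidean spaces, and $K\subseteq\mathcal V$ is a closed convex cone with dual cone $K^*$.

The report of Tunçel and Wolkowicz [11] has two principal theorems about this pair. The first, [11, Thm. 3.10], states that for a nice cone and finite $v_P$, a minimal representation of the cone or of the constraints restores strong duality. We prove it in full in Theorem 3.2.

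The second, [11, Thm. 4.14], is the one they call their main result on complementarity, and it is our main concern. For $K=K^*$, a face $G$ measures the loss of strict complementarity at $b=0$, $c=0$. The theorem asserts that if $\dim G=1$, then data taken from the relative interior of $G$ give a finite nonzero gap.

**This second statement is false in the generality in which it is printed** (Theorem 4.3). We prove it in Theorem 4.1 under the assumption that the two faces whose intersection defines $G$ are self-dual in their spans. This covers all direct sums of semidefinite cones, second order cones and orthants. Theorem 4.6 then removes both self-duality and the restriction on $\dim G$ when $K$ and $K^*$ are nice, with a freer choice of data.

### 1.1 Background and Motivation

The proof of [11, Thm. 4.14] rests on a description of positive gaps through closures of sums of cones [11, Lem. 4.2, Thm. 4.3, Cor. 4.4]. That description depends in turn on minimal face duality and on several results about faces and tangent cones. For semidefinite programming (SDP), [11, Rem. 4.15] indicates a simpler argument, in which a Schur complement turns a descent direction into a forbidden recession direction. The same remark leaves the case $\dim G>1$ open.

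Our proof needs no duality theorem, closure formula, block normal form or limiting argument. It shows directly that *both objective functions are constant on their feasible sets*.

The vector that certifies this is a facial reduction certificate in the sense of Borwein and Wolkowicz [4]; see also [7, Lem. 1]. The closest later work that we know is by Pataki. He characterizes positive gaps for SDPs in two variables and observes that the primal objective is then constant [8, Thm. 1, Rem. 2.1]. He also describes the SDPs that lack strict complementarity by pairs of facial reduction sequences [9].

Strong duality over the minimal face is due to Borwein and Wolkowicz [3, 4]. The usual derivation shows that the reduced problem is relatively strictly feasible and then invokes Slater's theorem; see e.g. [7], and [6] for a proof of that theorem. We use the classical separation argument for Lagrange multipliers, as in [5], and let minimality itself exclude a zero multiplier. In this part we claim only economy of presentation.

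All theorem numbers from [11] refer to the version of September 15, 2008. A revision appeared as [12], and [8] cites the SDP gap result as Theorem 5.7 there. We have not compared the statement or proof in [12], and our counterexample concerns the 2008 statement.

### 1.2 Outline

Section 2 collects the notation and a few elementary facts. Section 3 treats strong duality and constraint qualifications. Section 4.1 proves the gap theorem and does not depend on Section 3. The counterexample is in Section 4.2, and the extension to nice cones is in Section 4.3.

## 2 Notation and Preliminary Results

For $X\subseteq\mathcal V$, let $X^*=\{z:\langle z,u\rangle\ge0\ \ \forall u\in X\}$. A convex cone $F\subseteq K$ is a *face* of $K$, written $F\trianglelefteq K$, if $u,v\in K$ and $u+v\in F$ imply $u,v\in F$. The smallest face containing $X\subseteq K$ is $\operatorname{face}X$. The *conjugate* of $F\trianglelefteq K$ is $F^c=K^*\cap F^\perp$. Conjugates of faces of $K^*$ are defined in the same way, using $K^{**}=K$.

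### 2.1 Subspace Form and Complementarity Partition

Let $\mathcal L=\mathcal N(\mathcal A)$, and let $\tilde s,\tilde y,\tilde x$ satisfy

$$\mathcal A^*\tilde y+\tilde s=c,\qquad \mathcal A\tilde x=b.\tag{2.1}$$

When we prescribe $\tilde s$ and $\tilde x$, the data $b,c$ are defined by (2.1), with any $\tilde y$. The sets of feasible slacks and of dual feasible points are

$$\mathcal F_P=(\tilde s+\mathcal L^\perp)\cap K,\qquad \mathcal F_D=(\tilde x+\mathcal L)\cap K^*.$$

Substitution gives

$$v_P=\langle c,\tilde x\rangle-\inf_{s\in\mathcal F_P}\langle s,\tilde x\rangle,\qquad v_D=\langle b,\tilde y\rangle+\inf_{x\in\mathcal F_D}\langle\tilde s,x\rangle .\tag{2.2}$$

For feasible $s,x$ we have $\langle s-\tilde s,x-\tilde x\rangle=0$. The dual objective therefore exceeds the primal objective by $\langle s,x\rangle\ge0$, which is weak duality. If both problems are feasible, then

$$v_D-v_P=\inf_{s\in\mathcal F_P}\langle s,\tilde x\rangle+\inf_{x\in\mathcal F_D}\langle\tilde s,x\rangle-\langle\tilde s,\tilde x\rangle.\tag{2.3}$$

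Following [11], put

$$f_P=\operatorname{face}\mathcal F_P\trianglelefteq K,\qquad f_P^0=\operatorname{face}(\mathcal L^\perp\cap K)\trianglelefteq K,\qquad f_D^0=\operatorname{face}(\mathcal L\cap K^*)\trianglelefteq K^*.$$

We abbreviate

$$S:=(f_P^0)^c\trianglelefteq K^*,\qquad T:=(f_D^0)^c\trianglelefteq K .$$

The *complementarity partition* $(f_P^0,f_D^0)$ is *strict* if $S=f_D^0$ or $T=f_P^0$. When $K=K^*$, we set $G:=S\cap T$. A strict partition has $S\perp T$, so $G\ne\{0\}$ implies that the partition is not strict.

### 2.2 Supporting Hyperplanes and Faces

Our one substantive tool is the supporting hyperplane theorem, in the following form.

**Proposition 2.1** ([10, Cor. 11.6.2], applied to $\overline C$) *Let $C$ be a convex cone and $a\in\overline C\setminus\operatorname{relint}C$. Then some $z\in C^*\setminus C^\perp$ satisfies $\langle z,a\rangle=0$. In particular, taking $a=0$, if $C$ is not a subspace then $C^*\setminus C^\perp\neq\emptyset$.* ∎

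**Lemma 2.2**

1. *If $X\subseteq K$ and $z\in(\operatorname{face}X)^*$ is orthogonal to $X$, then $z$ is orthogonal to $\operatorname{face}X$.*
2. *$S=K^*\cap(\mathcal L^\perp\cap K)^\perp$ and $T=K\cap(\mathcal L\cap K^*)^\perp$.*
3. *If $\tilde s\in T$ then $\mathcal F_P\subseteq T$, and if $\tilde x\in S$ then $\mathcal F_D\subseteq S$. In particular, $f_P^0\subseteq T$ and $f_D^0\subseteq S$.*

**Proof.** The set $(\operatorname{face}X)\cap z^\perp$ is a face containing $X$. This proves part 1, and part 2 follows from it. If $\tilde s\in T$, then both $\tilde s$ and $\mathcal L^\perp$ are orthogonal to $\mathcal L\cap K^*$, so $\mathcal F_P\subseteq T$ by part 2. The dual claim is symmetric. For the last claim, take $\tilde s=\tilde x=0$. ∎

The cone $K$ is *nice* if $K^*+F^\perp$ is closed for every $F\trianglelefteq K$. Since $F=K\cap\operatorname{span}F$, the closure of this sum is $F^*$ [10, Cor. 16.4.2]. Thus $K$ is nice exactly when

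$$F^*=K^*+F^\perp\qquad\text{for all }F\trianglelefteq K.\tag{2.4}$$

A face $F$ is *self-dual in its span* if $F^*\cap\operatorname{span}F=F$. A self-dual cone all of whose faces have this property is called *perfect* [1]. Perfect cones are nice, because then $F^*=F+F^\perp\subseteq K^*+F^\perp\subseteq F^*$.

The semidefinite cone $\mathbb S^n_+$ is perfect, since each face is an isometric copy of some $\mathbb S^r_+$. A second order cone is perfect, since its nonzero proper faces are rays. Direct sums of perfect cones are perfect, since their faces are direct sums of faces.

The following standard fact is used only in Theorems 3.2 and 4.3.

**Lemma 2.3** *If $\mathcal F_P\ne\emptyset$, the following are equivalent:*

1. *$\mathcal F_P$ meets $\operatorname{relint}K$;*
2. *$f_P=K$;*
3. *no $z\in(\mathcal L\cap K^*)\setminus K^\perp$ is orthogonal to $\tilde s$.*

**Proof.** A face that meets $\operatorname{relint}K$ equals $K$, so 1 implies 2. A vector $z$ as in 3 vanishes on $\mathcal F_P$, hence on $f_P$, so 2 implies 3. If 1 fails, then $\tilde s$ lies in $K+\mathcal L^\perp$ but not in its relative interior $\operatorname{relint}K+\mathcal L^\perp$. Proposition 2.1 then shows that 3 fails. ∎

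## 3 Strong Duality from Minimality

**Lemma 3.1** *If $v_P$ is finite, there is $x\in f_P^*$ with $\mathcal Ax=b$ and $\langle c,x\rangle=v_P$.*

**Proof.** Consider the convex cone

$$C=\{(s+\mathcal A^*y,\ r): s\in f_P,\ y\in\mathcal W,\ r\le\langle b,y\rangle\}.$$

It contains $(c,r)$ for every $r<v_P$ and for no $r>v_P$. Hence $(c,v_P)\in\overline C\setminus\operatorname{relint}C$. By Proposition 2.1, some $(x,-\lambda)\in C^*\setminus C^\perp$ is orthogonal to this point. Therefore

$$x\in f_P^*,\qquad\lambda\ge0,\qquad\mathcal Ax=\lambda b,\qquad\langle c,x\rangle=\lambda v_P.$$

If $\lambda=0$, then $x$ vanishes on every feasible slack $c-\mathcal A^*y$, and so on $f_P$ by Lemma 2.2. This gives $(x,0)\in C^\perp$, a contradiction. Now divide by $\lambda$. ∎

The *minimal subspace* is $\mathcal L_{PM}^\perp=\mathcal L^\perp\cap\operatorname{span}f_P$, so that $\mathcal L_{PM}=\mathcal L+f_P^\perp$. The regularized programs of [11] are

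$$\begin{aligned}
v_{RP}&=\sup\{\langle b,y\rangle: c-\mathcal A^*y\in f_P\},\\
v_{DRP}&=\inf\{\langle c,x\rangle:\mathcal Ax=b,\ x\in f_P^*\},\\
v_{RP_M}&=\langle c,\tilde x\rangle-\inf\{\langle s,\tilde x\rangle: s\in(\tilde s+\mathcal L_{PM}^\perp)\cap K\},\\
v_{DRP_M}&=\langle b,\tilde y\rangle+\inf\{\langle\tilde s,x\rangle: x\in(\tilde x+\mathcal L_{PM})\cap K^*\}.
\end{aligned}$$

*Strong duality* for (P) means that $v_P=v_D$ and $v_D$ is attained. For feasible $\bar y$, let $\mathcal D(\bar y)$ be the cone generated by the vectors $y-\bar y$ with $y$ feasible.

**Theorem 3.2** ([11, Thm. 3.10]) *Let $K$ be nice, let $v_P$ be finite, and let (2.1) hold with $\tilde s\in\operatorname{span}f_P$.*

1. *We have $v_P=v_{RP}=v_{RP_M}=v_{DRP}=v_{DRP_M}$, and the last two values are attained.*
2. *Strong duality holds for* (P) *under either of these conditions:*
   - *(a) $f_P=K$, or equivalently, some feasible slack lies in $\operatorname{relint}K$;*
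   - *(b) $\mathcal L_{PM}^\perp=\mathcal L^\perp\cap\operatorname{span}K$, which holds in particular if $\mathcal L^\perp\subseteq\operatorname{span}f_P$.*
3. *Let $\bar y$ be feasible, with slack $\bar s$. Then $-\mathcal D(\bar y)^*=\mathcal A[(f_P-\bar s)^*]$. This set equals $\mathcal A[(K-\bar s)^*]$ if and only if strong duality holds for every $b$ for which $\bar y$ is optimal. That is, this equality is a weakest constraint qualification at $\bar y$.*

**Proof.**

1. Every $s\in\mathcal F_P$ lies in $f_P$, and so $s-\tilde s\in\mathcal L_{PM}^\perp$. The three primal programs thus have the same feasible slacks and the same value. By weak duality, both dual values are at least $v_P$. The vector $x$ of Lemma 3.1 therefore attains $v_{DRP}=v_P$.

   By (2.4), write $x=x'+n$ with $x'\in K^*$ and $n\in f_P^\perp$. Then $x'\in\tilde x+\mathcal L_{PM}$. Since $\langle\tilde s,n\rangle=0$, we get $\langle b,\tilde y\rangle+\langle\tilde s,x'\rangle=\langle c,x\rangle=v_P$. So $x'$ attains $v_{DRP_M}=v_P$.

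2. Under (a), the program defining $v_{DRP}$ is (D). The equivalence in (a) is Lemma 2.3.

   Under (b), taking orthogonal complements gives $f_P^\perp\subseteq\mathcal L+K^\perp$. Write $n=\ell+k$ with $\ell\in\mathcal L$ and $k\in K^\perp$. Then $x'+k=x-\ell$ is feasible for (D). Its value is $v_P$, because $\langle\tilde s,k\rangle=0$.

3. By definition, $-\mathcal D(\bar y)^*$ is the set of $b$ for which $\bar y$ is optimal. For $F=f_P$ or $F=K$, we have $(F-\bar s)^*=F^*\cap\bar s^\perp$. Also, $\mathcal Ax=b$ gives $\langle c,x\rangle-\langle b,\bar y\rangle=\langle\bar s,x\rangle$. Hence $b\in\mathcal A[(F-\bar s)^*]$ exactly when some $x\in F^*$ satisfies $\mathcal Ax=b$ and $\langle c,x\rangle=\langle b,\bar y\rangle$.

   For $F=f_P$, which does not depend on $b$, this says that $\bar y$ is optimal, by Lemma 3.1 and weak duality. For $F=K$, it says that $\bar y$ is optimal and strong duality holds. ∎

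## 4 Positive Gaps and Loss of Strict Complementarity

### 4.1 One-Dimensional Loss

The statement of [11, Thm. 4.14] is as follows. If $K=K^*$ is a proper cone, the partition is not strict, and $\dim G=1$, then some $\tilde s=\tilde x\in\operatorname{relint}G$ gives a finite nonzero gap. Here is the corrected theorem.

**Theorem 4.1** *Let $K=K^*$ and $\dim G=1$. Suppose that $S$ and $T$ are self-dual in their spans, as holds whenever $K$ is perfect. Let $\tilde s=\tilde x=g$, where $0\ne g\in G$. Then every feasible point of* (P) *and of* (D) *is optimal, and*

$$v_D-v_P=\|g\|^2.$$

**Proof.** The cone $T+\mathcal L^\perp$ contains $g$ but not $-g$. Indeed, otherwise $g+t\in\mathcal L^\perp\cap K$ for some $t\in T$, and $g\in S$ gives $0=\langle g,g+t\rangle\ge\|g\|^2$. So Proposition 2.1 yields

$$z\in(\mathcal L\cap T^*)\setminus T^\perp .$$

Let $p$ be the orthogonal projection of $z$ onto $\operatorname{span}T$. Then $p$ and $z$ agree as functionals on $T$, so $0\ne p\in T^*\cap\operatorname{span}T=T$. Since $z$ vanishes on $\mathcal L^\perp\cap K\subseteq T$, so does $p$, and hence $p\in S$ by Lemma 2.2. Thus $p\in G\setminus\{0\}$, and we may scale $z$ so that $p=g$.

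Every $s\in\mathcal F_P$ lies in $T$ by Lemma 2.2, and $s-g\in\mathcal L^\perp$. Therefore

$$\langle s,g\rangle=\langle s,z\rangle=\langle g,z\rangle=\|g\|^2 .$$

Exchanging $\mathcal L$ and $\mathcal L^\perp$ gives $\langle g,x\rangle=\|g\|^2$ for all $x\in\mathcal F_D$. Both feasible sets contain $g$, and (2.3) completes the proof. ∎

**Example 4.2** Take $K=\mathbb S^3_+$ and $\mathcal L^\perp=\operatorname{span}\{E_{33},E_{22}+E_{13}\}$, as in [11, Ex. 2.10]. Here $E_{ii}=e_ie_i^T$ and $E_{13}=e_1e_3^T+e_3e_1^T$. The face $T$ consists of the positive semidefinite matrices with zero first row, and $G=\operatorname{cone}E_{22}$. The certificate is $z=E_{22}-\frac12E_{13}$, its projection is $g=E_{22}$, and the gap is $1$.

### 4.2 Self-Duality Alone Does Not Suffice

**Theorem 4.3** *There are a proper cone $K=K^*\subseteq\mathbb R^4$ and a subspace $\mathcal L$ such that the partition is not strict and $\dim G=1$, yet $v_P=v_D$ whenever* (P) *and* (D) *are both feasible. In particular, [11, Thm. 4.14] is false as stated.*

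**Proof.** *The cone.* For $t\in[0,1]$, put

$$p(t)=(1,t,-t^2,t^3),\qquad q(t)=(t^3,-t^2,t,1),$$

and let

$$g=(0,1,1,0),\qquad \hat s=(1,0,1,0),\qquad \hat x=(0,1,0,1).$$

These vectors have pairwise nonnegative inner products. The last three have nonnegative entries, and the remaining products are

$$\begin{aligned}
\langle p(t),p(r)\rangle=\langle q(t),q(r)\rangle&=1+tr+t^2r^2+t^3r^3,\\
\langle p(t),q(r)\rangle&=(t-r)^2(t+r),\\
\langle g,p(t)\rangle=\langle g,q(t)\rangle&=t-t^2,\\
\langle\hat s,p(t)\rangle=\langle\hat x,q(t)\rangle&=1-t^2,\\
\langle\hat s,q(t)\rangle=\langle\hat x,p(t)\rangle&=t+t^3.
\end{aligned}$$

By Zorn's lemma, they lie in a maximal set $K\subseteq\mathbb R^4$ with pairwise nonnegative inner products. (This way of obtaining self-dual cones goes back to Barker and Foran [2].) We have $K\subseteq K^*$. Any element of $K^*$ could be added to $K$, so $K=K^*$ by maximality. Thus $K$ is a closed convex cone, and self-duality makes it pointed and full-dimensional. Note that $e_1=p(0)$ and $e_4=q(0)$ lie in $K$.

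*The partition.* Let $\mathcal L=\operatorname{span}\{e_3,e_4\}$. If $u=(u_1,u_2,0,0)\in K$, then

$$0\le\langle u,g\rangle=u_2,\qquad 0\le t^{-2}\langle u,q(t)\rangle=tu_1-u_2\quad(0<t\le1).$$

Letting $t\downarrow0$ gives $u_2=0$. So $\mathcal L^\perp\cap K=\operatorname{cone}e_1$. The same argument with $p(t)$ gives $\mathcal L\cap K=\operatorname{cone}e_4$.

By Lemma 2.2, $G$ consists of the vectors $u=(0,u_2,u_3,0)$ in $K$. For these, $\langle u,p(1)\rangle=u_2-u_3$ and $\langle u,q(1)\rangle=u_3-u_2$ are both nonnegative. Hence $G=\operatorname{cone}g$, and the partition is not strict.

*No gap.* Suppose that both problems are feasible, and choose $\tilde s,\tilde x\in K$ in (2.1). Since $e_1,e_4\in K$, we have $\tilde s_4\ge0$ and $\tilde x_1\ge0$.

First let $\tilde s_4=\tilde x_1=0$. This case includes all $\tilde s,\tilde x\in G$. We have

$$\tilde s_3=\lim_{t\downarrow0}t^{-1}\langle\tilde s,q(t)\rangle\ge0,\qquad \tilde x_2=\lim_{t\downarrow0}t^{-1}\langle\tilde x,p(t)\rangle\ge0.$$

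So $\tilde s_3\hat s\in\mathcal F_P$ and $\tilde x_2\hat x\in\mathcal F_D$. These two points are orthogonal, and the gap is zero.

If $\tilde s_4>0$, then no nonzero element of $\mathcal L\cap K$ is orthogonal to $\tilde s$. Lemma 2.3 gives $f_P=K$, and Lemma 3.1 gives a zero gap. If $\tilde x_1>0$, the same argument applies with the two problems exchanged, since (2.3) is symmetric. ∎

**Remark 4.4** The proof in [11] works inside $T$ and identifies the conjugate of $f_P^0$ relative to $T$ with $G$. This is valid when $T$ is self-dual in its span. In the example above, $T$ contains $e_1,g,\hat s$, so $\operatorname{span}T=e_4^\perp$. The vector $e_3$ lies in $T^*\cap\operatorname{span}T$ and is orthogonal to $f_P^0$, but it is not in $G$.

### 4.3 Arbitrary Loss over Nice Cones

When $G$ is not a ray, the two certificates in the proof of Theorem 4.1 need not have parallel projections. We therefore choose them one after the other. Niceness takes the place of the projection.

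**Lemma 4.5** *Let $K$ be nice and $f_P^0\subsetneq F\trianglelefteq K$. Then there is*

$$\tilde x\in S\cap(\mathcal L+F^\perp)\quad\text{with}\quad\tilde x\notin F^\perp.$$

*If $K$ is perfect, we can also require $\tilde x\in F$.*

**Proof.** Take $s\in F\setminus f_P^0$. Then $-s\notin F+\mathcal L^\perp$. Otherwise $s+t\in\mathcal L^\perp\cap K$ for some $t\in F$, which forces $s\in f_P^0$. Proposition 2.1 thus gives $z\in(\mathcal L\cap F^*)\setminus F^\perp$.

By (2.4), some $\tilde x\in K^*$ satisfies $\tilde x-z\in F^\perp$. If $K$ is perfect, take for $\tilde x$ the projection of $z$ onto $\operatorname{span}F$, which lies in $F$. In either case $\tilde x$ agrees with $z$ on $F$. It therefore vanishes on $\mathcal L^\perp\cap K\subseteq F$, and so $\tilde x\in S$. ∎

**Theorem 4.6** *Let $K$ and $K^*$ be nice. The following are equivalent.*

1. *The partition $(f_P^0,f_D^0)$ is not strict.*
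2. *For some $b,c$, both* (P) *and* (D) *are feasible, all their feasible points are optimal, and $0<v_D-v_P<\infty$.*

*If $K$ is perfect, the data in 2 can be chosen with $\tilde s,\tilde x\in G$.*

**Proof.** Suppose that 1 holds, so that $f_D^0\subsetneq S$. Apply Lemma 4.5 to the face $S$ of $K^*$, with $\mathcal L$ and $\mathcal L^\perp$ exchanged. This gives

$$\tilde s\in T\cap(\mathcal L^\perp+S^\perp),\qquad\tilde s\notin S^\perp.$$

Let $F=f_P$ be the minimal face for this $\tilde s$. For $u\in\mathcal L^\perp\cap K$, the slack $\tilde s+u$ is feasible, so $u\in F$. Thus $f_P^0\subseteq F$. The inclusion is proper, because $\tilde s\in F\setminus S^\perp$ while $f_P^0\subseteq S^\perp$. A second application of Lemma 4.5 gives

$$\tilde x\in S\cap(\mathcal L+F^\perp),\qquad\tilde x\notin F^\perp.$$

If $s\in\mathcal F_P$, then $s-\tilde s\in\mathcal L^\perp\cap\operatorname{span}F$, which is orthogonal to $\tilde x$. If $x\in\mathcal F_D$, then Lemma 2.2 gives $x-\tilde x\in\mathcal L\cap\operatorname{span}S$, which is orthogonal to $\tilde s$. So both objectives are constant on their feasible sets, and (2.3) gives $v_D-v_P=\langle\tilde s,\tilde x\rangle\ge0$.

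If this number were zero, $\tilde x$ would vanish on $\mathcal F_P$, and hence on $F$ by Lemma 2.2. This contradicts $\tilde x\notin F^\perp$, so 2 holds. When $K$ is perfect, Lemma 4.5 also gives $\tilde s\in S$ and $\tilde x\in F\subseteq T$, so both points lie in $G$.

The converse is essentially [11, Cor. 4.11]. Given 2, choose $\tilde s,\tilde x$ feasible. The objectives are constant along recession directions, so $\tilde x\perp\mathcal L^\perp\cap K$ and $\tilde s\perp\mathcal L\cap K^*$. Thus $\tilde x\in S$ and $\tilde s\in T$. By (2.3), $\langle\tilde s,\tilde x\rangle=v_D-v_P>0$. Hence $S$ and $T$ are not orthogonal, and the partition is not strict. ∎

**Remark 4.7** For perfect cones, and in particular for SDP, Theorem 4.6 supplies a finite positive gap in the case $\dim G>1$ raised in [11, Rem. 4.15]. The points $\tilde s,\tilde x$ lie in $G$, but we do not claim that they are equal or that they lie in $\operatorname{relint}G$. The latter cannot be required, by [11, Ex. 4.16]. Theorem 4.3 shows that the niceness hypothesis of Theorem 4.6 cannot be omitted.

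## 5 Conclusion

The gap theorem of [11] comes down to one observation: a facial reduction certificate, used as an objective, is constant on the feasible set. This proves the theorem whenever the faces $S$ and $T$ are self-dual in their spans, while for general self-dual cones the 2008 statement fails. When $K$ and $K^*$ are nice, two such certificates characterize the loss of homogeneous strict complementarity in every dimension. The strong duality theorem of [11] follows, under its original assumptions, from the same supporting hyperplane theorem and the definition of the minimal face.

## References

[1] G.P. BARKER. Perfect cones. *Linear Algebra Appl.*, 22:211–221, 1978.

[2] G.P. BARKER and J. FORAN. Self-dual cones in Euclidean spaces. *Linear Algebra Appl.*, 13:147–155, 1976.

[3] J.M. BORWEIN and H. WOLKOWICZ. Characterization of optimality for the abstract convex program with finite-dimensional range. *J. Austral. Math. Soc. Ser. A*, 30(4):390–411, 1980/81.

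[4] J.M. BORWEIN and H. WOLKOWICZ. Regularizing the abstract convex program. *J. Math. Anal. Appl.*, 83(2):495–530, 1981.

[5] D.G. LUENBERGER. *Optimization by Vector Space Methods*. John Wiley, 1969.

[6] Z.-Q. LUO, J.F. STURM, and S. ZHANG. Duality results for conic convex programming. Technical report, Econometric Institute, Erasmus University Rotterdam, 1997.

[7] G. PATAKI. Strong duality in conic linear programming: facial reduction and extended duals. arXiv:1301.7717.

[8] G. PATAKI. On positive duality gaps in semidefinite programming. arXiv:1812.11796.

[9] G. PATAKI. Strict complementarity in semidefinite programming, singularity degree, and the (dis)connection of forward and backward errors. arXiv:2607.12942, 2026.

[10] R.T. ROCKAFELLAR. *Convex Analysis*. Princeton University Press, 1970.

[11] L. TUNÇEL and H. WOLKOWICZ. Strong duality and minimal representations for cone optimization. Research Report CORR 2008-07, University of Waterloo, version of September 15, 2008.

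[12] L. TUNÇEL and H. WOLKOWICZ. Strong duality and minimal representations for cone optimization. *Comput. Optim. Appl.*, 53(2):619–648, 2012.
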